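# Echo-Sketch: A Logarithmic Law for One-Pass Byzantine-tolerant Aggregation of High-Dimensional Gradients in Single-Hop Radio Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-hop radio network, each worker overhears what earlier workers sent to the parameter server. Zhang and Tseng showed that this can reduce the communication of Byzantine-tolerant distributed machine learning (DML). We determine how much it can save in one aggregation. There are $n$ workers, and an omniscient adversary controls $f<n/2$ of them. Each worker speaks once, in a slot of fixed length. The server must recover the mean of the fault-free gradients up to a constant times their diameter. For randomized algorithms, in the limit of high dimension and precision, the optimal total length is exactly
$$\Lambda\Big(1+\frac{n}{n-2f}\Big)\ \text{gradients},$$
where $\Lambda$ interpolates $\log_2$ linearly between powers of two. Without overhearing, the optimum is $n/(n-2f)$ gradients. At $n=2f+1$, overhearing therefore lowers the cost from $n$ gradients to about $\log_2 n$.

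More generally, we characterize the achievable slot lengths for every fixed schedule with transitive overhearing. One algorithm, Echo-Sketch, attains all of them. Each worker broadcasts a random sketch of its gradient and reports how far each overheard sketch is from that gradient. For smooth strongly convex costs, Echo-Sketch converges linearly whenever the relative variance of the gradients is at most a small constant times $(n-2f)/n$.

## 1 Introduction

A Byzantine-tolerant parameter server usually collects a $d$-dimensional gradient from each of its $n$ workers. On a shared wireless channel, this occupies $n$ times the air time of one gradient. Zhang and Tseng [1] observed that the channel also offers a remedy, because workers hear one another. In their algorithm, Echo-CGC, a worker whose gradient is close to the span of earlier gradients sends only a short echo message.

Their convergence theorem needs roughly $f<n\mu/(4.12L)$, where $L/\mu$ is the condition number. At any fixed noise level, their bound on the communication is still linear in $n$, and they give no lower bound. This leaves open how much must be transmitted in a round, and whether overhearing saves more than a constant factor. We answer both questions for high-dimensional gradients.

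**Recent Development in Distributed Machine Learning.** Robust aggregation of raw gradients is well developed. Examples include Krum [2], the CGC filter [3], resilient averaging [4], centered clipping [5] and nearest-neighbor mixing [6]. Tight error bounds for heterogeneous data appear in [7].

Several algorithms combine robustness with compression, e.g., [8, 9, 10]. Their workers do not use each other's messages within a round, and compression error is controlled by state kept across rounds. Random projections are used for robust optimization in [11], and interaction with the server is used for gradient coding in [12]. Davies et al. [13] give fault-free quantizers whose error depends on the distances between the inputs. To our knowledge, the cost of robust aggregation with overhearing has not been determined.

**Single-Hop Radio Network and Error Correction.** If all fault-free workers hold the same vector, aggregation is an error-correction problem. The value $n/(n-2f)$ is then the Singleton bound [14], and overhearing plays the role of feedback [15].

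The closest earlier works are by Kim, Ho, Effros and Avestimehr [16] and by Kosut, Tong and Tse [17]. They prove cut-set bounds for adversarial networks, including networks with backward links. They also show that nodes can raise the rate by comparing packets and reporting the outcome. Related uses of codes appear in wireless watchdogs [18] and distributed voting [19]. Our necessity proof is a confusion argument of the kind used in [16, 17], and our echo is a real-valued analogue of their comparisons. These works transmit one exact message, whereas our workers hold different vectors at unknown distances from each other.

**Main Contributions.** We measure length in *gradients*. One gradient is $dp$ bits, the leading-order cost of describing a point of the unit ball to accuracy $2^{-p}$. For slots of fixed length, as $d,p\to\infty$, Theorem 8 gives the following optimal costs.

| Schedule | Optimal number of gradients | $n=101,\ f=50$ |
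|---|---|---|
| No overhearing | $n/(n-2f)$ | $101$ |
| One pass, as in [1] | $\Lambda(1+n/(n-2f))$ | $\approx 6.59$ |
| Two or more passes | $n/(n-f)$ | $\approx 1.98$ |

These values follow from one necessary and sufficient condition on the slot lengths, valid whenever overhearing is transitive. The condition is necessary even for identical gradients, and sufficient for arbitrary ones. A factor $1+O(\varepsilon)$ in length gives error $O(1/\varepsilon)$ times the diameter of the fault-free gradients, with constants independent of $n$, $f$ and $d$.

For one pass we prove three further results.

- The aggregation takes time linear in $d$ and polynomial in $n$ (Section 3 and Theorem 5).
- The logarithm remains necessary in the worst case when the order and the message lengths are chosen adaptively (Theorem 9).
- For smooth strongly convex costs under a variance condition, gradient descent converges using $O\big((d+n\log n)\log(1+\frac{n}{n-2f})\big)$ bits and $O(n^2)$ scalars per round. Its resilience does not depend on $L/\mu$ (Theorem 6).

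The algorithm uses public coins that are independent of the gradients but known to the adversary. The lower bounds concern a single aggregation without secret keys or cryptographic assumptions. They do not bound the amortized cost of a whole training run.

## 2 Preliminaries

### 2.1 Models

**Single-Hop Radio Network.** As in [1], broadcast is reliable, authenticated and collision-free. All receivers of a message receive the same message.

A *schedule* consists of slots $1,\dots,T$, an owner $o(a)\in[n]$ for each slot $a$, and a partial order $\preceq$ such that $b\preceq a$ implies $b\le a$. The message in slot $a$ may depend on the owner's gradient, the public coins, and the messages in slots $b\prec a$. The server hears every slot. We consider three schedules in particular.

- *One pass:* $T=n$, $o(a)=a$, and every earlier slot is heard. This is the schedule of [1].
- *No overhearing:* $T=n$, $o(a)=a$, and no other slot is heard.
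- *Two passes:* the workers speak in order twice, and every earlier slot is heard.

**Fault Model.** The server is fault-free. The gradients $g_1,\dots,g_n$ are fixed before the coins are drawn. The adversary sees all gradients and coins, and then chooses up to $f<n/2$ workers and their messages. We write
$$s=n-2f\ge1 .$$
For a set $S$ of workers, $\bar g_S$ is the mean of their gradients and $\Delta_S=\max_{i,j\in S}\|g_i-g_j\|$. The following is a finite-precision, randomized form of resilient averaging [4].

**Definition 1.** Let $p\ge1$ be an integer and $0<\delta<1/2$. An algorithm is *$(C,p,\delta)$-robust* if the following holds for all gradients in the unit ball of $\mathbb R^d$ and every adversary. With probability at least $1-\delta$, the output $z$ satisfies
$$\|z-\bar g_S\|\le C\Delta_S+2^{-p}$$
for every set $S$ of $n-f$ fault-free workers.

**Communication Complexity.** Slot $a$ holds a fixed number $B_a$ of bits, and the cost is $\sum_aB_a$. Only Theorem 9 allows variable lengths. As in [1], the server's broadcasts are not counted and local computation is over the reals. In particular, the server can supply the coins.

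A vector $\lambda\in\mathbb R_{\ge0}^T$ is *achievable* if for every $\varepsilon'>0$ there is a $C$ with the following property. For all sufficiently large $d$ and $p$, some $(C,p,1/4)$-robust algorithm has $B_a\le(\lambda_a+\varepsilon')dp$ for every $a$.

### 2.2 Assumptions and Notations

For a set $I$ of slots, let $\lambda(I)=\sum_{a\in I}\lambda_a$. For two sets $F,F'$ of $f$ workers each, define
$$U(F,F')=\{b:\ b\preceq a\text{ for some }a\text{ with }o(a)\notin F\cup F'\},$$
$$I(F,F')=\{b\in U(F,F'):\ o(b)\notin F\cap F'\}.$$
Think of $F$ and $F'$ as two hypotheses about who is faulty. A slot is in $I(F,F')$ if its owner is trusted under at least one hypothesis, and it is owned or heard by a worker trusted under both.

**Definition 2.** The vector $\lambda$ is *feasible* if $\lambda(I(F,F'))\ge1$ for all $F,F'$.

For integers $j\ge0$ and $0\le\theta<1$, let $\Lambda(2^j(1+\theta))=j+\theta$. This function is increasing and concave, with $\Lambda(1)=0$ and
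$$\Lambda(2x)=\Lambda(x)+1,\qquad \lfloor\log_2x\rfloor\le\Lambda(x)\le\log_2x .$$
For one pass we use the lengths
$$\lambda^*_a=\Lambda\Big(1+\frac as\Big)-\Lambda\Big(1+\frac{a-1}s\Big).$$
The first $s$ slots have length $1/s$, the next $2s$ have length $1/(2s)$, and so on. For $n=2f+1$, the lengths are $1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\dots$.

The next two assumptions are used only in Section 4.2. There, $Q$ is the cost function, $w^*$ is its minimizer, and $g_i^t$ is the gradient of worker $i$ at the parameter $w^t$ of round $t$.

**Assumption 1.** $Q$ is $\mu$-strongly convex and $\nabla Q$ is $L$-Lipschitz.

**Assumption 2.** A fixed set $\mathcal H$ of $n-f$ workers is fault-free throughout. Conditionally on the history before round $t$,
$$\frac1{n-f}\sum_{i\in\mathcal H}\mathbb E\|g_i^t-\nabla Q(w^t)\|^2\le\sigma^2\|\nabla Q(w^t)\|^2+\zeta^2 .$$

The variance assumption of [1] implies this with $\zeta=0$. It also covers the heterogeneous local costs of [7].

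**Notation.** Matrix norms are Frobenius norms. The algorithm takes a feasible $\lambda$, a slack $\varepsilon\in(0,1]$, a failure probability $\delta\in(0,1/2)$ and an integer $q\ge1$.

| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $\ln(2Tn^2/\delta)$ | confidence parameter |
| $k$ | $\lceil4T\ell/\varepsilon^2\rceil$ | rows of a reshaped gradient |
| $c$ | $\lceil d/k\rceil$ | columns of a reshaped gradient |
| $m_a$ | $\lceil(1+2\varepsilon)^2\lambda_ak+2\ell\rceil$ | rows of the sketch in slot $a$ |
| $\lVert Y\rVert_a$ | $\lVert Y\rVert/\sqrt{m_a}$ | normalized norm in slot $a$ |
| $K$ | $2+1/\varepsilon$ | stability constant |
| $\tau$ | $2^{-q}$ | quantization step |

## 3 Our Algorithm: Echo-Sketch

In Echo-CGC, an echo refers to complete gradients sent earlier. Ours refers to short sketches. A worker cannot decode such a sketch, but it can compare it with the same sketch of its own gradient. These comparisons let the server combine sketches without knowing which senders are fault-free.

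### Algorithm Description

**Computation Phase.** Each worker pads its gradient with zeros and views it as a $k\times c$ matrix. The server drops the padding from its final output, which cannot increase the error. The public coins specify independent matrices $G_a\in\mathbb R^{m_a\times k}$ with independent standard Gaussian entries.

**Communication Phase.** In slot $a$, worker $i=o(a)$ broadcasts two items.

- Its *sketch* $Y_a$ is $G_ag_i$, with each entry rounded toward zero to a multiple of $\tau/\sqrt c$. If $\|G_ag_i\|_a>2$, it sends $Y_a=0$.
- Its *echo* has one number $\rho_{ab}$ for each $b\preceq a$. This is $\|Y_b-G_bg_i\|_b$, rounded up to a multiple of $\tau$ and capped at $4$.

All receivers read missing or malformed items as zero. This includes any sketch with $\|Y_b\|_b>2$.

**Aggregation Phase.** For a set $I$ of slots, $G_I$ and $Y_I$ denote the vertically stacked matrices, and $G_I^+$ is the Moore–Penrose inverse.

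*General rule (any schedule).* An *explanation* is a triple $(S',y,r')$ with $|S'|=n-f$ such that, whenever $o(a)\in S'$ and $b\preceq a$,
$$\|Y_b-G_by\|_b\le\rho_{ab}+r',\qquad\text{and}\qquad \rho_{ab}\le r'\ \text{ if also }o(b)\in S'. \tag{1}$$
The server outputs the vector $y$ of an explanation with the smallest $r'$. This takes one convex program for each $S'$, so the time can be exponential in $n$.

*Fast rule (one pass).* The server runs Algorithm 1. The choice of $I_j$ resembles nearest-neighbor mixing [6], and the projection is a centered clipping step [5].

> **Algorithm 1: Fast aggregation rule**
>
> Set $z\gets0$. For $j=n,n-1,\dots,1$, skipping every $j$ with $\lambda([j])<1$:
>
> 1. Sort the slots $b\le j$ by increasing $\rho_{jb}$. Let $I_j$ be the shortest initial segment with $\lambda(I_j)\ge1$.
> 2. Set $v_j\gets G_{I_j}^+Y_{I_j}$.
> 3. For each $a\ge j$, set $D_{aj}\gets K\max_{b\in I_j}\rho_{ab}$.
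> 4. Let $R_j$ be the lower median of $D_{jj},\dots,D_{nj}$.
> 5. Replace $z$ by its projection onto the closed ball with center $v_j$ and radius $2R_j$.
>
> Output $z$.

The fast rule solves at most $n$ least-squares problems, each with $k$ unknowns and $c$ right-hand sides. With $\lambda=\lambda^*$, the work of every node is linear in $d$ and polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

## 4 Convergence Analysis

We first bound the error of one aggregation, then prove convergence, and finally show that the communication is optimal.

### 4.1 Aggregation Error Analysis

We need four auxiliary lemmas, proved in Appendix A.

**Lemma 1.** For one pass, $\lambda$ is feasible if and only if, for every $e\in\{0,\dots,f\}$,
$$\lambda(J)\ge1\quad\text{for all }J\subseteq[s+2e]\text{ with }|J|=s+e. \tag{2}$$
The vector $\lambda^*$ is feasible, and its total length is $\Lambda(1+n/s)$.

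**Lemma 2.** The message of slot $a$ fits in
$$(q+4)\Big[\big((1+2\varepsilon)^2\lambda_a+\varepsilon^2/T\big)(d+k)+T\Big]$$
bits.

**Lemma 3.** For any fixed gradients, the following event $\mathcal E$ has probability at least $1-\delta$.

- **(E1)** $\|G_bu\|_b\le2\|u\|$ for every slot $b$ and every $u$ of the form $g_i$ or $g_i-g_j$.
- **(E2)** Whenever $\lambda(I)\ge1$, the matrix $G_I$ has full column rank, and $\|G_I^+Z_I\|\le K\max_{b\in I}\|Z_b\|_b$ for all $Z_b\in\mathbb R^{m_b\times c}$.

**Lemma 4.** Suppose the gradients lie in the unit ball and $\mathcal E$ holds. Let $S$ be a set of fault-free workers, and put $r=2\Delta_S+2\tau$. If $o(a)\in S$ and $b\preceq a$, then:

1. $\|Y_b-G_bg_{o(a)}\|_b\le\rho_{ab}$ and $\|Y_b-G_b\bar g_S\|_b\le\rho_{ab}+r$;
2. $\rho_{ab}\le r$ if $o(b)\in S$;
3. $\rho_{a'b}\le\rho_{ab}+r$ if $o(a')\in S$ and $b\preceq a'$.

**Theorem 5.** Let $\lambda$ be feasible and let the gradients lie in the unit ball. Use the general rule on any schedule, or the fast rule on one pass. On $\mathcal E$, for every adversary and every set $S$ of $n-f$ fault-free workers,
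$$\|z-\bar g_S\|\le\frac{36}{\varepsilon}(\Delta_S+\tau).$$
In particular, Echo-Sketch with $q=p+\lceil\log_2(36/\varepsilon)\rceil$ is $(36/\varepsilon,p,\delta)$-robust.

*Proof.* Write $\Delta=\Delta_S$ and $r=2\Delta+2\tau$. Since $K\le3/\varepsilon$, it suffices to bound the error by $6Kr$.

**Part A: the general rule.** By Lemma 4, $(S,\bar g_S,r)$ is an explanation. The chosen explanation $(S',z,r')$ therefore has $r'\le r$. Let $F$ and $F'$ be the complements of $S$ and $S'$.

Take any $b\in I(F,F')$. There is a slot $a\succeq b$ with $o(a)\in S\cap S'$. The owner of $b$ lies in $S$ or in $S'$, so one of the two explanations gives $\rho_{ab}\le r$. The first condition in (1) applies to both explanations, and yields
$$\|Y_b-G_b\bar g_S\|_b\le2r,\qquad\|Y_b-G_bz\|_b\le2r .$$
Hence $\|G_b(z-\bar g_S)\|_b\le4r$ for all $b\in I(F,F')$. By feasibility, we may apply (E2) to this set with $Z_b=G_b(z-\bar g_S)$. We obtain $\|z-\bar g_S\|\le4Kr$.

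**Part B: a pivot for the fast rule.** Let
$$h(j)=|S\cap[j]|-|[j]\setminus S| .$$
This sequence starts at $h(0)=0$, ends at $h(n)=s$, and moves by $\pm1$. Let $j^*$ be the first index with $h(j^*)=s$. Then $j^*\in S$, and we have two facts.

- Put $e=|[j^*]\setminus S|\le f$. Then $j^*=s+2e$ and $|S\cap[j^*]|=s+e$. By Lemma 1, $\lambda(S\cap[j^*])\ge1$. In particular, $j^*$ is not skipped.
- For $j\le j^*$ we have $h(n)-h(j-1)\ge1$. So $S$ is a strict majority of $\{j,\dots,n\}$.

Consider any $j\le j^*$ that is not skipped. For $a\in S$ with $a\ge j$, (E2) and Lemma 4(1) give
$$\|v_j-g_a\|=\|G_{I_j}^+(Y_{I_j}-G_{I_j}g_a)\|\le D_{aj}. \tag{3}$$
By the second fact, $R_j$ lies between the smallest and the largest of these values $D_{aj}$. Consequently,
$$\|v_j-\bar g_S\|\le R_j+\Delta. \tag{4}$$

**Part C: the step at the pivot.** By Lemma 4(2), $\rho_{j^*b}\le r$ for all $b\in S\cap[j^*]$. These slots have total length at least one, so every $b\in I_{j^*}$ has $\rho_{j^*b}\le r$. Thus $D_{j^*j^*}\le Kr$.

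By Lemma 4(3), $D_{aj^*}\le2Kr$ for every $a\in S$ with $a\ge j^*$, so $R_{j^*}\le2Kr$. Whatever value $z$ had before step $j^*$, (3) shows that afterwards
$$\|z-\bar g_S\|\le2R_{j^*}+Kr+\Delta\le6Kr .$$

**Conclusion.** Each remaining step $j<j^*$ preserves this bound. If $R_j\ge\Delta$, the ball of step $j$ contains $\bar g_S$ by (4), so projecting onto it does not increase the distance to $\bar g_S$. If $R_j<\Delta$, every point of the ball is within $3R_j+\Delta\le4\Delta\le6Kr$ of $\bar g_S$. ∎

### 4.2 Proof of Convergence

Gradients need not stay in the unit ball during training, so we use a rescaled version of the algorithm. As in [1], each worker may now send $O(n)$ scalars, which are treated as exact.

Worker $i$ announces $\|g_i\|$ and sends the quantized sketch of $g_i/\|g_i\|$, or zero if $g_i=0$. Receivers multiply this sketch by the announced norm to obtain $Y_i$. Echoes are sent as scalars, without rounding or cap. Lemma 4 then holds with $\tau\max_{i\in S}\|g_i\|$ in place of $\tau$ (Appendix A.4). So does the error bound of Theorem 5, whose proof uses the messages only through that lemma.

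Let $f'=f+\lfloor s/4\rfloor$. In each round, we run the one-pass algorithm with fresh coins, fault bound $f'$, the corresponding $\lambda^*$, and $\varepsilon=1$, $q=8$, $\delta=1/64$. As in the CGC filter [3], the server then clips the norm of $z$ to at most $N$, the $(n-f')$-th smallest announced norm. Calling the result $\hat g^t$, it sets
$$w^{t+1}=w^t-\hat g^t/L .$$

**Theorem 6.** Let $n>2f$, $\kappa=(n-f)/(n-2f)$ and $C_0=45000$. Suppose Assumptions 1 and 2 hold and $\kappa\sigma^2\le1/(4C_0)$. Then
$$\mathbb E\,Q(w^t)-Q(w^*)\le\Big(1-\frac\mu{2L}\Big)^t\big(Q(w^0)-Q(w^*)\big)+\frac{C_0\kappa\zeta^2}{\mu}.$$
In each round, the workers together send $O\big((d+n\log n)\log(1+n/s)\big)$ bits and $O(n^2)$ scalars.

*Proof.* We have $n-2f'\ge s/2$, so the total length of $\lambda^*$ is at most $\Lambda(1+n/s)+1$. The sketch count in the proof of Lemma 2 gives the communication bound.

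Condition on the history before round $t$. Write $\nabla=\nabla Q(w^t)$ and
$$V=\frac1{n-f}\sum_{i\in\mathcal H}\|g_i^t-\nabla\|^2 .$$
Obtain $S$ from $\mathcal H$ by removing the $\lfloor s/4\rfloor$ workers whose gradients are farthest from $\nabla$. Then $|S|=n-f'$. Let $u=\max_{i\in S}\|g_i^t-\nabla\|$. At least $\lfloor s/4\rfloor+1>s/4$ gradients in $\mathcal H$ are at distance at least $u$ from $\nabla$, so $u^2\le4\kappa V$.

We have $\Delta_S\le2u$ and $\|\bar g_S-\nabla\|\le u$. On $\mathcal E$, Theorem 5 gives
$$\|z-\nabla\|\le u+36\big(2u+2^{-8}(\|\nabla\|+u)\big)\le74u+\|\nabla\|/7 .$$

Since $|S|=n-f'>f'$, the threshold $N$ lies between two norms announced by $S$. Thus $\big|N-\|\nabla\|\big|\le u$. Clipping is nonexpansive and moves $\nabla$ by at most $u$. Hence $\|\hat g^t-\nabla\|\le75u+\|\nabla\|/7$ on $\mathcal E$. Outside $\mathcal E$, we still have $\|\hat g^t-\nabla\|\le2\|\nabla\|+u$. Squaring and taking expectations gives
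$$\mathbb E\|\hat g^t-\nabla\|^2\le11250\,\mathbb Eu^2+\Big(\frac2{49}+\frac8{64}\Big)\|\nabla\|^2\le C_0\kappa\,\mathbb EV+\frac{\|\nabla\|^2}4 .$$
By Assumption 2 and the bound on $\kappa\sigma^2$, this is at most $\|\nabla\|^2/2+C_0\kappa\zeta^2$.

Smoothness gives
$$Q(w^{t+1})\le Q(w^t)-\frac{\|\nabla\|^2}{2L}+\frac{\|\hat g^t-\nabla\|^2}{2L},$$
and strong convexity gives $\|\nabla\|^2\ge2\mu(Q(w^t)-Q(w^*))$. Therefore
$$\mathbb E\,Q(w^{t+1})-Q(w^*)\le\Big(1-\frac\mu{2L}\Big)\big(Q(w^t)-Q(w^*)\big)+\frac{C_0\kappa\zeta^2}{2L}.$$
Iterating proves the theorem. ∎

We have not optimized $C_0$. For heterogeneous costs with $\zeta>0$, $f>0$ and $\mu<L$, Theorem 1 of [7] shows that every algorithm needs $f\sigma^2/s<1$ and has worst-case error at least $f\zeta^2/(8\mu s)$. When $f=\Omega(n)$, the noise condition and the error term of Theorem 6 are thus optimal up to constant factors, even among algorithms that send every raw gradient. We do not claim this for $f=o(n)$.

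### 4.3 Communication Complexity

We now show that feasibility is necessary. Fix a maximal set $\mathcal X$ of points in the unit ball with pairwise distances greater than $2^{1-p}$. Balls of radius $2^{1-p}$ around these points cover the unit ball, so $M=|\mathcal X|\ge2^{(p-1)d}$. No output is within $2^{-p}$ of two points of $\mathcal X$.

**Theorem 7.** On any schedule, a $(C,p,\delta)$-robust algorithm with $C<\infty$ satisfies, for all $F,F'$,
$$\sum_{a\in I(F,F')}B_a\ \ge\ (p-1)d-\log_2\frac1{1-2\delta}.$$

*Proof.* Let $B$ be the left side, $U=U(F,F')$, and $W$ the public coins. Draw $X$ uniformly from $\mathcal X$, independently of $W$. Let the workers in $F\cap F'$ send all-zero strings, and let all others run on input $X$.

Let $\Pi$ be the resulting messages in $U$. The set $U$ is downward closed, so no message outside $U$ affects $\Pi$. Also, $\Pi$ takes at most $2^B$ values.

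Let $X'$ be a conditionally independent copy of $X$ given $(W,\Pi)$. Then $X'$ is uniform, is independent of $W$, and produces the same $\Pi$. Moreover,
$$\Pr[X=X'\mid W]=\sum_\pi\sum_x\Pr[X=x,\Pi=\pi\mid W]\,\Pr[X=x\mid W,\Pi=\pi]\le\frac{2^B}M. \tag{5}$$

Now consider the full transcript in which $F\cap F'$ sends zeros, $F\setminus F'$ runs on $X'$, and all other workers run on $X$. By induction over the slots, its restriction to $U$ is $\Pi$. The workers outside $F\cup F'$ speak only in $U$, so their messages are also the ones they would send on $X'$.

This transcript is therefore an execution with common input $X$ and faulty set $F$. It is also an execution with common input $X'$ and faulty set $F'$. In both, the diameter is zero. With probability at least $1-2\delta$, the output is within $2^{-p}$ of both $X$ and $X'$, which forces $X=X'$. By (5), $2^B\ge(1-2\delta)M$. ∎

**Theorem 8 (Main theorem).** Let $n>2f$. On any schedule as defined in Section 2.1, a vector $\lambda$ is achievable if and only if it is feasible. The minimum achievable total length is:

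- **(a)** $\Lambda(1+n/s)$ for one pass;
- **(b)** $n/s$ without overhearing;
- **(c)** $n/(n-f)$ for two passes, and no schedule does better.

*Proof.* Theorem 5 and Lemma 2 show that feasible vectors are achievable: take $\varepsilon$ small, and then $d$ and $p$ large. For the converse, divide the bound of Theorem 7 by $dp$, let $d,p\to\infty$, and then let $\varepsilon'\to0$. It remains to minimize over feasible vectors.

**(a)** Lemma 1 gives the upper bound. For the lower bound, write $1+n/s=2^j(1+\theta)$ with $j\ge1$ and $0\le\theta<1$. Put $t_i=(2^i-1)s$, and call $\{t_{i-1}+1,\dots,t_i\}$ *block $i$*, for $1\le i\le j$.

Since $t_i=s+2t_{i-1}\le n$, we have $t_{i-1}\le f$. Condition (2) with $e=t_{i-1}$ shows that each block has length at least one.

Block $j$ has $m=2^{j-1}s$ slots. Let $x\ge1$ be its length, and let $y$ be the length of the $n-t_j=2\theta m$ slots after it. Both $n$ and $t_j$ have the parity of $s$, so $\theta m$ is an integer.

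Take the slots after block $j$ together with the $(1-\theta)m$ shortest slots of block $j$. These are $(1+\theta)m=s+f$ slots, so (2) with $e=f$ gives $y+(1-\theta)x\ge1$. The total length is at least
$$(j-1)+x+y\ \ge\ j+\theta x\ \ge\ j+\theta=\Lambda(1+n/s).$$

**(b)** Here $I(F,F')$ is the complement of $F\cup F'$. Feasibility says that any $s$ slots have total length at least one. By averaging, the total is at least $n/s$, and $\lambda_a=1/s$ attains this.

**(c)** On any schedule, the case $F=F'$ says that any $n-f$ workers own total length at least one. By averaging, the total is at least $n/(n-f)$.

For two passes, put $\lambda_a=1/(n-f)$ in the first pass and $\lambda_a=0$ in the second. Some worker lies outside $F\cup F'$, and its second slot hears the entire first pass. So $I(F,F')$ contains at least $n-f$ slots of the first pass. ∎

The order of growth does not require a limit. Take $\delta=1/4$, $C\ge36$, $p\ge2$ and $d>n^2$. By Theorem 7, the vector $B_a/((p-1)d-1)$ is feasible. Together with part (a), and with Lemma 2 at $\varepsilon=1$, this shows that the optimal one-pass cost is
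$$\Theta\big(dp\,\log(1+n/s)\big)\ \text{bits},$$
with absolute constants.

Echo-CGC uses messages of variable length, so we finally allow this as well. In an *adaptive one-pass algorithm*, each worker speaks once. The coins and the earlier messages determine the next speaker and a prefix-free set of messages that it may send.

**Theorem 9.** Every $(C,p,\delta)$-robust adaptive one-pass algorithm with $C<\infty$ sends at least
$$\big\lfloor\log_2(1+n/s)\big\rfloor\cdot\big((1-2\delta)(p-1)d-1\big)$$
bits in some execution in which all workers are fault-free.

*Proof.* Divide the speaking positions into the $j=\lfloor\log_2(1+n/s)\rfloor$ blocks used above. Draw $X_1,\dots,X_j$ independently and uniformly from $\mathcal X$. Give input $X_i$ to the speakers in block $i$, and input zero to any remaining speakers. Let $\Pi_i$ be the messages of block $i$, and let $W$ be the coins.

Fix $i$, and let $X_i'$ be a conditionally independent copy of $X_i$ given $(W,\Pi_{\le i})$. After block $i$, there remain $n-t_i=2(f-t_{i-1})$ speakers. Consider the continuation in which the first half of them run on $X_i$ and the second half on $X_i'$.

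This is an execution with common input $X_i$ in which the earlier blocks and the second half are faulty. Those are exactly $f$ workers. By symmetry, it is also an execution with common input $X_i'$ in which the earlier blocks and the first half are faulty. As in Theorem 7, $\Pr[X_i\ne X_i']\le2\delta$.

Fano's inequality gives $H(X_i\mid W,\Pi_{\le i})\le1+2\delta\log_2M$. Since $X_i$ is independent of $(W,\Pi_{<i})$,
$$H(\Pi_i\mid W,\Pi_{<i})\ \ge\ \log_2M-H(X_i\mid W,\Pi_{\le i})\ \ge\ (1-2\delta)\log_2M-1 .$$

Sum over $i$. Given $W$, the full transcripts form a prefix-free set, so their expected length is at least their entropy. Some outcome of the original experiment is therefore at least as long as claimed. In that outcome, every worker follows the algorithm on its own input. ∎

Thus, as $d,p\to\infty$ and $\delta\to0$, adaptivity saves less than one gradient in the worst case.

## 5 Summary

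We determined the asymptotic communication cost of one robust aggregation for every fixed schedule with transitive overhearing. For the one-pass schedule of [1], the cost is $\Lambda(1+n/(n-2f))$ gradients. At optimal resilience, this is exponentially smaller than the cost without overhearing. Echo-Sketch approaches this cost in time linear in the dimension.

Two problems remain open: (i) the corresponding characterization when overhearing is not transitive, as in multi-hop networks; and (ii) whether the $O(n^2)$ echo values can be reduced to nearly $O(n)$ at the same leading cost.

## A Proof of Lemmas in Section 4.1

### A.1 Proof of Lemma 1

Suppose $\lambda$ is feasible, and let $J$ be as in (2). Put $E=[s+2e]\setminus J$, so that $|E|=e$. Split the remaining $2(f-e)$ workers into equal halves $A$ and $A'$. For $F=E\cup A$ and $F'=E\cup A'$, we have $I(F,F')=J$. Hence $\lambda(J)\ge1$.

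Conversely, assume (2), and take any $F,F'$. Put $E=F\cap F'$ and $e=|E|$. The set $I(F,F')$ is an initial segment of $[n]\setminus E$, and it contains the $s+e$ workers outside $F\cup F'$. So it contains the first $s+e$ elements of $[n]\setminus E$. These lie in $[s+2e]$, and (2) gives $\lambda(I(F,F'))\ge1$.

By concavity, $\lambda^*$ is nonincreasing. The smallest sum in (2) is therefore attained by $J=\{e+1,\dots,s+2e\}$, and equals
$$\Lambda(2+2e/s)-\Lambda(1+e/s)=1 .$$
The total length telescopes to $\Lambda(1+n/s)$. ∎

### A.2 Proof of Lemma 2

The matrix $\sqrt c\,Y_a$ has $m_ac$ entries, all multiples of $2^{-q}$. Their squares sum to at most $4m_ac$. By Cauchy–Schwarz, their absolute values sum to at most $2m_ac$.

Encode each entry by a sign bit, $q$ fractional bits, and its integer part in unary with a terminating bit. The sketch then takes at most $(q+4)m_ac$ bits. The echo takes at most $(q+3)T$ bits.

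Since $\ell>1$ and $k\ge4T\ell/\varepsilon^2$,
$$m_a\le(1+2\varepsilon)^2\lambda_ak+3\ell\le\big((1+2\varepsilon)^2\lambda_a+\varepsilon^2/T\big)k .$$
The lemma follows from $kc\le d+k$. ∎

### A.3 Proof of Lemma 3

We use two standard facts, for $x\ge0$.

- A $\gamma$-Lipschitz function of independent standard Gaussians exceeds its mean by more than $x$ with probability at most $\exp(-x^2/(2\gamma^2))$ [20, Theorem 5.6].
- For $m\ge k$, the least singular value of a standard Gaussian $m\times k$ matrix is below $\sqrt m-\sqrt k-x$ with probability at most $\exp(-x^2/2)$ [21, Theorem II.13].

For (E1), fix $b$ and $u\ne0$. The function $G_b\mapsto\|G_bu\|$ is $\|u\|$-Lipschitz and has mean at most $\sqrt{m_b}\|u\|$. So $\|G_bu\|_b>2\|u\|$ has probability at most $\exp(-m_b/2)\le\exp(-\ell)$. Up to sign, there are at most $Tn^2$ pairs $(b,u)$. Hence (E1) fails with probability at most $\delta/2$.

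For (E2), fix $I$ with $\lambda(I)\ge1$, and put $m_I=\sum_{b\in I}m_b\ge(1+2\varepsilon)^2k$. Except with probability $\exp(-\varepsilon^2k/2)\le\exp(-2T\ell)$, the least singular value of $G_I$ is at least
$$\sqrt{m_I}-(1+\varepsilon)\sqrt k\ \ge\ \frac{\varepsilon}{1+2\varepsilon}\sqrt{m_I}=\frac{\sqrt{m_I}}K .$$
In that case $G_I$ has full column rank, and
$$\|G_I^+Z_I\|\le\frac{K\|Z_I\|}{\sqrt{m_I}}\le K\max_{b\in I}\|Z_b\|_b .$$
By a union bound over $I$, (E2) fails with probability at most $2^T\exp(-2T\ell)\le\exp(-\ell)\le\delta/2$. ∎

### A.4 Proof of Lemma 4

On $\mathcal E$, no fault-free sketch is replaced by zero. The cap on fault-free echoes is also inactive, because $\|Y_b\|_b\le2$ and $\|G_bg_i\|_b\le2$. Thus, for $o(a)\in S$ and $b\preceq a$,
$$\|Y_a-G_ag_{o(a)}\|_a\le\tau,\qquad 0\le\rho_{ab}-\|Y_b-G_bg_{o(a)}\|_b\le\tau. \tag{6}$$
By (E1), $\|G_b(g_i-g_j)\|_b\le2\Delta_S$ for all $i,j\in S$. Averaging over $j$ gives $\|G_b(g_i-\bar g_S)\|_b\le2\Delta_S$. Together with (6), this proves the first claim.

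If $o(b)\in S$, then
$$\rho_{ab}\le\|Y_b-G_bg_{o(b)}\|_b+\|G_b(g_{o(b)}-g_{o(a)})\|_b+\tau\le2\Delta_S+2\tau,$$
which is the second claim. The third follows from
$$\rho_{a'b}\le\|Y_b-G_bg_{o(a)}\|_b+\|G_b(g_{o(a)}-g_{o(a')})\|_b+\tau\le\rho_{ab}+2\Delta_S+\tau .$$

For the rescaled version in Section 4.2, (E1) also bounds the sketches of the normalized gradients, and the echoes are exact. So (6) holds with $\tau\max_{i\in S}\|g_i\|$ in place of $\tau$, and the rest of the proof is unchanged. ∎
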